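# The Reach of an Outlier in Localized Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the regions of a localized support vector machine are fixed, an outlier affects only the regions that contain it. We ask whether this can remain true when the regions are learned from the inputs. For $n$ observations and convex regions of about $\ell$ observations each, we determine the optimal worst-case order of the effect of one observation in every $L^q$-norm, $1\le q<\infty$. With fixed regions, about $\ell$ predictions move, each by order $1/\ell$. Every deterministic regionalization method does as badly as if all $n$ predictions moved by this amount. For randomized methods the corresponding number is $\min\{n,\ell^q,\ell^2\}$. So randomization restores the order of fixed regions only for $q=1$. The optimal orders for methods without overlap are determined as well.

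## 1 Introduction

This paper is about the spatial extent of the influence of an observation on a localized support vector machine (SVM). Such a predictor is obtained by covering the input space with regions, training one SVM per region and combining the results with weights. For SVMs in general we refer to Steinwart and Christmann (2008).

Dumpert and Christmann (2018) bounded the maxbias of localized SVMs, and Dumpert (2019) their influence function. In both papers the regions stay fixed under contamination, so a region that does not contain the outlier does not react to it. Köhler and Christmann (2022) also compared localized SVMs on two given partitions and bounded their $L^1$-distance in terms of a discrepancy between the partitions. These results do not say how much a learned regionalization is forced to change. We therefore ask: *can the regions be learned in such a way that an outlier remains a local problem?* We answer this by lower bounds for all balanced methods, randomized ones included, and by constructions that attain them.

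Section 2.1 collects facts on SVMs and Section 2.2 specifies the regionalization methods. Section 3 contains the results, the proofs and the relation to work in other fields. Section 4 gives a summary.

## 2 Prerequisites

### 2.1 Support vector machines

Let $\mathcal X\subset\mathbb R^d$ be closed and convex with more than one point, and let $\mathcal Y\subset\mathbb R$ be closed. Let $L$ be a convex loss function with Lipschitz constant $|L|_1$, let $k$ be a bounded continuous kernel with RKHS $H$, and let $\lambda>0$. The SVM $f_A$ of a finite set $A\neq\emptyset$ of observations minimizes
$$\mathcal R_A(f):=\frac1{|A|}\sum_{(x,y)\in A}L(y,f(x))+\lambda\|f\|_H^2 .$$
Put $K:=|L|_1\|k\|_\infty^2/\lambda$. Bounds of the following type are well known (Bousquet and Elisseeff, 2002; Christmann, Van Messem and Steinwart, 2009).

**Proposition 2.1.** *We have $\|f_A\|_\infty\le K/2$ and $\|f_A-f_{A'}\|_\infty\le K\,|A\triangle A'|/\max\{|A|,|A'|\}$.*

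*Proof.* By strong convexity,
$$\lambda\|f-f_A\|_H^2\le \mathcal R_A(f)-\mathcal R_A(f_A).\tag{1}$$
Taking $f=0$ gives $\|f_A\|_H\le r_0:=|L|_1\|k\|_\infty/(2\lambda)$. Adding (1) with $f=f_{A'}$ to its counterpart for $A'$ shows that $\|f_A-f_{A'}\|_H$ is at most $r_0$ times the total variation norm of the difference of the empirical measures. That norm is at most $2|A\triangle A'|/\max\{|A|,|A'|\}$. Finally, $\|f\|_\infty\le\|k\|_\infty\|f\|_H$. ∎

Lower bounds require that the SVM reacts to the labels. We assume the following, see Example 3.6.

**(N)** There are $x_*\in\mathcal X$, $y_0,y_1\in\mathcal Y$ and $\rho>0$ such that the value $\varphi(\theta)$ at $x_*$ of the SVM for the distribution $(1-\theta)\delta_{(x_*,y_0)}+\theta\delta_{(x_*,y_1)}$ satisfies
$$\varphi(\theta')-\varphi(\theta)\ge\rho(\theta'-\theta)\qquad\text{for }0\le\theta\le\theta'\le1.$$

**Proposition 2.2.** *For every $\delta>0$ there is a neighbourhood of $x_*$ with the following property. If it contains $x$ and all inputs of $A$, and if $A$ has the labels $y_0,y_1$ in the proportions $1-\theta,\theta$, then $|f_A(x)-\varphi(\theta)|\le\delta$.*

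*Proof.* Let $\|k(\cdot,x')-k(\cdot,x_*)\|_H\le\eta$ on the neighbourhood, and let $f_*$ be the SVM in (N). On the ball of radius $r_0$, which contains $f_A$ and $f_*$, the two objectives differ by at most $|L|_1r_0\eta$. By (1), $\lambda\|f_A-f_*\|_H^2\le2|L|_1r_0\eta$. Moreover $|f_*(x)-f_*(x_*)|\le r_0\eta$. It remains to choose $\eta$ small. ∎

### 2.2 Localized approaches and learned regions

A *sample* $D$ is a set of $n$ observations with distinct inputs. A *regionalization method* receives the set of inputs and a random seed $\omega$. It returns finitely many regions $\mathcal X_b$, each containing an input, and weights $w_b:\mathcal X\to[0,1]$ with $\sum_bw_b=1$ and $w_b=0$ outside $\mathcal X_b$. All quantities are assumed measurable in $\omega$. The composed predictor is
$$f^{comp}_D:=\sum_b w_b\,f_{D\cap(\mathcal X_b\times\mathcal Y)} .$$
The method is *deterministic* if it ignores $\omega$. It is a *partitioning method* if its regions are disjoint.

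Regions are learned in order to obtain a moderate number of local problems of moderate size. For positive integers $\ell$ and $m$, we call a method *balanced* if the following always holds.

**(B1)** Every region is convex and contains between $\ell$ and $m\ell$ inputs.

**(B2)** Every input lies in at most $m$ regions.

We put $B:=n/\ell$. The number of regions then lies between $B/m$ and $mB$. Throughout, $\ell\ge16m$ and $n\ge5m\ell$.

## 3 Robustness in terms of the $L^q$-sensitivity

The supremum norm cannot tell whether few or many predictions move. We therefore use an $L^q$-version of the finite-sample influence function. Two samples are *neighbours* if they share $n-1$ observations.

**Definition 3.1.** *For $1\le q<\infty$, the $L^q$-sensitivity of a regionalization method is*
$$\sigma_q:=\sup_{D,D'}\Big(\mathbb E\sum_x\big|f^{comp}_D(x)-f^{comp}_{D'}(x)\big|^q\Big)^{1/q}.$$
*The supremum is over all neighbours, the sum is over the inputs of their common observations, and $\mathbb E$ refers to the seed, which is the same for both samples.*

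Suppose for comparison that $D$ and $D'$ use the same balanced regions and weights. Then at most $2m$ local SVMs change. By Proposition 2.1, at most $2m^2\ell$ predictions move, each by at most $2K/\ell$. So the benchmark for fixed regions is $\ell^{1/q}/\ell$. For learned regions the orders are as follows.

| $\Psi_q$ | partitioning methods | overlap allowed |
|---|---|---|
| deterministic | $B^{1/q}$ | $n^{1/q}/\ell$ |
| randomized | $1$ | $\min\{n,\ell^q,\ell^2\}^{1/q}/\ell$ |

**Theorem 3.2 (Lower bound).** *Assume (N). In each of the four classes, every balanced method satisfies $\sigma_q\ge c\rho\,\Psi_q$ for all $1\le q<\infty$. The constant $c>0$ depends only on $m$.*

**Theorem 3.3 (Upper bound).** *Let $1\le q<\infty$ and $m\ge5$. For the lower right entry with $q>2$ and $\ell^2<n$, let $m\ge35(q+1)$. Then each of the four classes contains a balanced method with $\sigma_q\le CK\,\Psi_q$. The constant $C$ depends only on $q$.*

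Some ingredients come from other fields. Bender, Farach-Colton, Goodrich and Komlós (2024) constructed history-independent random partitions of an ordered set with constant expected update cost. The upper bound in the lower left entry is essentially their result. We prove it with the local-extremum rule studied by Bjørner, Blass and Gurevich (2010), because our last construction builds on that proof. Comparing a configuration with its shift through Ramsey's theorem is a known argument against deterministic algorithms (Berger, Kuszmaul, Polak, Tidor and Wein, 2022; see also Yoshida and Zhou, 2021), and it quickly yields the lower bound in the upper left entry.

The main work lies in the right column. There arbitrary weights may hide the motion of the regions, and the seed may break the symmetry on which Ramsey's theorem relies. To handle the seed we use a version of the concentration theorem of Kalton and Randrianarivony (2008), whose short proof we include.

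**Proposition 3.4.** *Let $1\le p\le2$ and let $E$ be a real $L^p$-space. Let $F$ be a bounded map from the strictly increasing $h$-tuples of positive integers to $E$, such that changing one coordinate changes $F$ by at most $\beta$ in norm. Then, for every $u\in\mathbb N$,*
$$\inf_{i_1<\dots<i_{u+h}}\big\|F(i_1,\dots,i_h)-F(i_{u+1},\dots,i_{u+h})\big\|\le4h^{1/p}\beta .$$
*If $E$ is finite-dimensional, the infimum is $0$.*

*Proof.* For $p=1$, the bound follows by changing the coordinates one at a time, starting with the last.

Let $p>1$, so that $E$ is reflexive, and take all limits along a free ultrafilter on $\mathbb N$. Put $F_h:=F$, and let $F_{j-1}(i_1,\dots,i_{j-1})$ be the weak limit of $F_j(i_1,\dots,i_j)$ in $i_j$. Then $F_j-F_{j-1}$ is weakly null in $i_j$, and its norm is at most $\beta$ by weak lower semicontinuity. Integrating
$$|a+b|^p\le|a|^p+p\,\mathrm{sgn}(a)|a|^{p-1}b+2|b|^p$$
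gives $\lim_{i_j}\|F_j-F_0\|^p\le\|F_{j-1}-F_0\|^p+2\beta^p$. Hence
$$\lim_{i_1}\cdots\lim_{i_h}\|F(i_1,\dots,i_h)-F_0\|\le(2h)^{1/p}\beta.$$
Now compare both tuples with $F_0$ and take the iterated limit over $i_1,\dots,i_{u+h}$. In finite dimension the $F_j$ are norm limits, for every $p$, so the last displayed limit is $0$. ∎

*Proof of Theorem 3.2.* In this proof $c,C>0$ depend only on $m$ and may change from line to line.

**Reduction.** Fix $\delta>0$ and a non-degenerate segment $\Sigma\subset\mathcal X$ in the neighbourhood from Proposition 2.2. We use only inputs $\mathbf x=(x_1<\dots<x_n)$ on $\Sigma$ and the labels $y_0,y_1$. Let $A_b$ be the set of ranks of the inputs in $\mathcal X_b$. By (B1) it is an interval. If $Z$ is the set of ranks labelled $y_1$, put
$$g_{\mathbf x,Z}(j):=\sum_bw_b(x_j)\Big(\varphi\Big(\frac{|A_b\cap Z|}{|A_b|}\Big)-\varphi(0)\Big)\ge0 .$$
This differs from $f_D^{comp}(x_j)-\varphi(0)$ by at most $\delta$. From now on we call $g$ the prediction. Its sensitivity is at most $\bar\sigma:=\sigma_q+2\delta n$, and it suffices to prove $\bar\sigma\ge c\rho\Psi_q$.

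**Overlap allowed.** Put
$$p:=\min\{q,2\},\qquad u:=\lfloor\ell/(16m)\rfloor,\qquad T:=32m^2+1.$$
Then $u\ge\ell/(32m)$, $(T-1)u\ge m\ell$ and $2Tu\le5m\ell\le n$. Let $h=(N+T)u\le n$ with an integer $N\ge T$, to be chosen at the end. Put $s:=h^{1/p-1/q}\bar\sigma$. By Hölder's inequality, the change $\Delta$ of the predictions between neighbours satisfies
$$\Big(\mathbb E\sum|\Delta|^p\Big)^{1/p}\le s\quad\text{on every fixed set of at most $h$ common inputs.}\tag2$$
Every region containing a rank $j<\ell$ contains the rank $\ell$. Comparing $Z=\emptyset$ with $Z=\{\ell\}$ therefore gives $s\ge(\ell-1)^{1/p}\rho/(m\ell)$, and so
$$\rho/u\le Cu^{-1/p}s.\tag3$$

Fix $n-h$ inputs in the second half of $\Sigma$. The first $h$ inputs will be chosen from a strictly increasing sequence $v_1<v_2<\cdots$ in the first half. Split the first $h$ ranks into consecutive blocks $J_1,\dots,J_{N+T}$ of length $u$. Let $Z_a$ be the union of the blocks $J_{a'}$ with $a'\equiv a \pmod{2T}$. Define
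$$M(a,Z):=\frac1u\sum_{j\in J_a}\min\{\rho,g_{\mathbf x,Z}(j)\},\qquad F_{a,t}(\mathbf x):=M(a+t,Z_a).$$
Letting $1\le a\le N$ and $0\le t<T$, we obtain two random arrays
$$F(\mathbf x):=(F_{a,t}(\mathbf x)),\qquad F^+(\mathbf x):=(F_{a+1,t}(\mathbf x)).$$
We measure such arrays in the norm $\|F\|:=(\mathbb E\sum_{a,t}|F_{a,t}|^p)^{1/p}$. We will show that balance keeps $F$ and $F^+$ apart, whereas a small sensitivity would bring them together.

*Step 1: $\|F(\mathbf x)-F^+(\mathbf x)\|\ge c\rho N^{1/p}$ for every $\mathbf x$.*

Fix the seed. No region meets two blocks whose indices differ by $T$ or more. Therefore $F_{a,t}=M(a+t,J_a)$ and $M(a+T,J_a)=0$.

A region containing the $i$-th rank of $J_a$ has length at least $u$, so it contains an endpoint of $J_a$. It thus contains at least $\min\{i,u+1-i\}$ ranks of $J_a$. Using (N) and averaging over $i$, we get
$$M(a,J_a)\ge\frac{\rho u}{4m\ell}\ge\frac{\rho}{128m^2}.$$

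Call $a\le N$ *free* if every region contains or misses $J_a\cup J_{a+1}$. Consider a stretch of at most $\ell$ consecutive ranks. All regions beginning in it contain its last rank, and all regions ending in it contain its first rank. By (B2), it holds at most $2m$ endpoints of regions. So the first $(N+1)u$ ranks hold at most $(N+1)/8+2m$ endpoints. Each endpoint spoils at most two indices. As $N\ge T$, at least $N/2$ indices are free.

For a free $a$ we have $M(a',J_a)=M(a',J_{a+1})$ for all $a'$. Consequently the following sum telescopes:
$$\sum_{t=0}^{T-1}(F_{a,t}-F_{a+1,t})=\sum_{t=0}^{T-1}\big(M(a+t,J_a)-M(a+t+1,J_a)\big)=M(a,J_a).$$
Hence one of its terms is at least $\rho/(128m^2T)$. This proves Step 1.

*Step 2: if $\mathbf x$ and $\mathbf x'$ differ in one coordinate, then $\|F(\mathbf x)-F(\mathbf x')\|\le Cu^{-1/p}s$.*

Restrict $a$ to one residue class modulo $2T$. The entries $F_{a,t}$ then use the same labelling and average over pairwise disjoint blocks. Truncation at $\rho$ is 1-Lipschitz. By Jensen's inequality and (2), the common inputs contribute at most $u^{-1/p}s$ to the norm of the difference. The exchanged input contributes at most $\rho/u$, to at most one entry. Now use (3) and add up the $2T$ classes.

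*Step 3: if $\mathbf x$ begins with $v_{i_1},\dots,v_{i_h}$ and $\mathbf x'$ begins with $v_{i_{u+1}},\dots,v_{i_{u+h}}$, where $i_1<\dots<i_{u+h}$, then $\|F(\mathbf x')-F^+(\mathbf x)\|\le Cu^{1-1/p}s$.*

For $a<N+T$, block $a$ of $\mathbf x'$ consists of the same inputs as block $a+1$ of $\mathbf x$. Fix a residue class of $a$ again. The labelling $Z_{a+1}$ of $\mathbf x$ and the labelling $Z_a$ of $\mathbf x'$ agree on the common inputs. So the two samples are joined by $u$ replacements that leave their common observations untouched. The entries $F_{a,t}(\mathbf x')$ and $F_{a+1,t}(\mathbf x)$ average over the same common inputs. By (2), Minkowski's inequality and Jensen's inequality, the class contributes at most $u^{-1/p}\cdot us$.

*Conclusion.* By Step 2, Proposition 3.4 applies with $\beta=Cu^{-1/p}s$. Together with Steps 1 and 3 it gives
$$c\rho N^{1/p}\le Cu^{-1/p}s\,(h^{1/p}+u).$$
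Since $Nu\ge h/2$ and $u\le\ell$, this means
$$\bar\sigma\ge c\rho\,\frac{h^{1/q}}{h^{1/p}+\ell}.\tag4$$
For randomized methods, let $h$ be the largest multiple of $u$ not exceeding $\min\{n,5m\ell^p\}$. Then (4) gives $\bar\sigma\ge c\rho\min\{n,\ell^p\}^{1/q}/\ell$.

For deterministic methods the arrays lie in a finite-dimensional space, so the term $h^{1/p}$ in the denominator of (4) is absent. The largest multiple $h\le n$ of $u$ gives $\bar\sigma\ge c\rho n^{1/q}/\ell$.

**Deterministic partitions.** Here the weights are the indicators of the regions, which we call cells. There are finitely many partitions of the ranks. By Ramsey's theorem there are $n+1$ points of $\Sigma$ such that the first $n$ and the last $n$ of them produce the same partition of the ranks.

Label the cells of the first sample alternately $y_0$ and $y_1$, and label the remaining point $y_0$. On passing to the second sample, the first input of every cell but the first moves into the preceding cell, where all other inputs carry the opposite label. Its prediction changes by at least $\rho(1-1/\ell)\ge\rho/2$. There are at least $B/m-1\ge B/(2m)$ such inputs, so $\bar\sigma\ge c\rho B^{1/q}$.

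**Randomized partitions.** Start with any inputs on $\Sigma$. Let $Q_0$ be the first $\nu:=\lfloor\ell/2\rfloor$ of them and $Q_1$ the next $\nu$. In each of $m\ell$ steps, replace the last input by a new one between $Q_0$ and $Q_1$. For $i=0,1$, labelling $i$ puts $y_1$ on $Q_i$ and $y_0$ elsewhere.

Call an input of $Q_i$ *linked* if its cell meets $Q_{1-i}$. All linked inputs lie in one cell. By (B1), all inputs of both groups are linked at the start, and none is linked at the end.

Stop after the first step that leaves one group with fewer than $\nu/2$ linked inputs. By then, an input has ceased to be linked on more than $\nu/2$ occasions. On each occasion, with the input in $Q_i$, its prediction under labelling $1-i$ falls from at least $\rho\nu/(2m\ell)\ge\rho/(5m)$ to $0$. Summing over all steps and both labellings and taking expectations, we get
$$2m\ell\,\bar\sigma^q\ge\frac\nu2\Big(\frac\rho{5m}\Big)^q .$$
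Thus $\bar\sigma\ge\rho/(50m^2)$. ∎

Note that the proof of (4) uses balance only in (3) and in Step 1. The lower right bound therefore persists if (B1) and (B2) hold merely with probability at least $1/2$ for each set of inputs. This is relevant for methods that learn the regions from a random subsample.

*Proof of Theorem 3.3.* In this proof $C$ depends only on $q$. Order $\mathcal X$ lexicographically, list the inputs as $x_1\prec x_2\prec\cdots$, and put
$$r(x):=\max\{1,|\{j:x_j\preceq x\}|\}.$$
For an interval $I$ of ranks, the region $r^{-1}(I)$ is convex and contains exactly the inputs with ranks in $I$. We write $f_I$ for its SVM.

All methods below make sense for $n-1$ observations too. By the triangle inequality, it suffices to compare a sample $D_0$ of size $n-1$ with a sample $D$ obtained from it by one insertion. Let $\iota$ be the rank of the new input in $D$, and let $\Delta(x)$ be the change of the prediction at an old input $x$. We always have $|\Delta(x)|\le K$.

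**(a) Deterministic partitions.** Cut after the ranks $\ell,2\ell,\dots,(\lfloor n/\ell\rfloor-1)\ell$. At most one old input crosses each cut, and each cell gains at most one observation and loses at most one. By Proposition 2.1,
$$\sum_x|\Delta(x)|^q\le BK^q+n(2K/\ell)^q\le CK^qB .$$

**(b) Deterministic methods with overlap.** Let $\Lambda(t):=\max\{0,1-|t|\}$. For $t\in\mathbb R$, let $I_t$ be the set of ranks within distance $2\ell$ of $t$. For an offset $\tau\in\mathbb R$ define
$$G_\tau(x):=\sum_{t\in\tau+\ell\mathbb Z}\Lambda\Big(\frac{r(x)-t}{\ell}\Big)f_{I_t}(x),$$
omitting terms whose weight vanishes identically. The weights add up to $1$. Each window $I_t$ in use has between $\ell$ and $5\ell$ ranks, and each rank lies in at most five windows. So $G_\tau$ is the composed predictor of a balanced method. It is $\ell$-periodic in $\tau$.

At most two weights are positive at any $x$. Changing $\tau$ to $\tau'$ changes each weight by at most $|\tau-\tau'|/\ell$ and each window by at most $2(|\tau-\tau'|+1)$ observations. The insertion changes each weight by at most $1/\ell$ and each window by at most two observations. Proposition 2.1 gives
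$$\|G^D_{\tau'}-G^{D_0}_\tau\|_\infty\le CK\,\frac{|\tau-\tau'|+1}{\ell}.\tag5$$
With $\tau=\tau'=0$ we obtain $\sigma_q\le CKn^{1/q}/\ell$. For later use, if the old input $x$ has rank $j$ in $D$, then
$$G^D_\tau(x)=G^{D_0}_\tau(x)\ \text{ for }j<\iota-3\ell,\qquad G^D_{\tau+1}(x)=G^{D_0}_\tau(x)\ \text{ for }j>\iota+3\ell.\tag6$$

**(c) Randomized partitions.** The seed consists of independent tags $U_x$, $x\in\mathcal X$, uniform on $[0,1]$, and an independent variable $V$, uniform on $\{0,\dots,\ell-1\}$. On null events where a construction is undefined, here and in (d), we use (a).

An input is a *marker* if it has $\ell$ inputs on either side and its tag is the smallest in this window of $2\ell+1$ inputs. Cutting before every marker produces *sections* of length at least $\ell$. Cut a section of length $a$ into $\max\{1,\lfloor(a-V)/\ell\rfloor\}$ cells, all but the last of length $\ell$. Every cell has a length in $[\ell,3\ell]$.

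Let $W$ be the stretch of inputs of $D$ that starts at the last marker of rank below $\iota-4\ell$ and ends just before the first marker of rank above $\iota+4\ell$. If one of these markers is missing, $W$ extends to that end of the sample. The insertion can change the marker status only within rank distance $\ell$ of $\iota$. So both partitions have the same cells outside $W$.

Any $\ell$ consecutive inputs with full windows contain a marker with probability $\ell/(2\ell+1)\ge1/3$. Such stretches are independent if $2\ell$ ranks separate them. Hence $\mathbb E|W|\le C\ell$.

Let $\mathcal E$ be the event that the two marker sets differ. It can occur in three ways.

- The new input is a marker. This has probability at most $1/(2\ell+1)$.
- An old input with a full window in $D$ but not in $D_0$ is a marker. There are at most two such inputs, each contributing $1/(2\ell+1)$.
- One of at most $2\ell$ old inputs, whose two windows differ by an exchange, changes its status. Then its tag is the second smallest of $2\ell+2$ tags, and the smallest belongs to one of the two exchanged inputs. For each input this has probability at most $2/((2\ell+1)(2\ell+2))$.

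So $\mathcal E$ has probability at most $3/\ell$. It depends only on tags within rank distance $3\ell$ of $\iota$, while $W$ depends only on the other tags. Thus $\mathbb E[|W|\mathbf 1_{\mathcal E}]\le C$.

Outside $\mathcal E$ only one section changes. It lies in $W$ and grows by one input. Given the tags, its number of cells changes with probability at most $1/\ell$. If this number does not change, at most $|W|/\ell$ inputs cross a cut, and all other predictions in the section move by at most $2K/\ell$. Altogether,
$$\mathbb E\sum_x|\Delta(x)|\le K\,\mathbb E[|W|\mathbf 1_{\mathcal E}]+\frac{4K}{\ell}\,\mathbb E|W|\le CK .$$
As $|\Delta|\le K$, it follows that $\sigma_q\le CK$.

**(d) Randomized methods with overlap.** By (b) and (c), only the case $q>2$, $\ell^2<n$ remains. In view of (6), we need an offset that stays the same far to the left of the insertion, grows by one far to the right, and changes little in between. The argument of a modulated Gaussian sum does this, except near the zeros of the sum. Mixing several independent sums controls the effect of the zeros.

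Put $\kappa:=\lfloor q\rfloor+1$ and $e(t):=\exp(2\pi\sqrt{-1}\,t)$. Add to the seed of (c) independent standard complex Gaussian vectors $\xi_x\in\mathbb C^\kappa$. For a rank $i$ define
$$\zeta(i):=\frac1\ell\sum_j\Lambda\Big(\frac{j-i}{\ell^2}\Big)\,e(j/\ell)\,\xi_{x_j}.$$
For $\zeta\in\mathbb C^\kappa$, with $|\zeta|_1:=\sum_\mu|\zeta_\mu|$, define
$$\Phi_\zeta:=\sum_{\mu=1}^{\kappa}\frac{|\zeta_\mu|}{|\zeta|_1}\,G_{\ell\arg(\zeta_\mu)/(2\pi)} .$$
On the cell of (c) whose first rank is $i$, we predict with $\Phi_{\zeta(i)}$.

This is a composed predictor. Its regions are the windows $I_t$ needed for some cell and some $\mu$, and its weights are those in $\Phi_{\zeta(i)}$ multiplied by the indicator of the cell. An input can lie in a window needed for a cell only if that cell is at rank distance less than $3\ell$. There are at most seven such cells. So each input lies in at most $35\kappa\le m$ regions, and the method is balanced.

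The angle between $z,z'\in\mathbb C\setminus\{0\}$ is at most $\pi|z-z'|/|z|$. The mixing weights of $\zeta$ and $\zeta'$ differ in total by at most $2|\zeta-\zeta'|_1/|\zeta|_1$. With (5) and periodicity, this gives
$$\|\Phi^D_{\zeta'}-\Phi^{D_0}_{\zeta}\|_\infty\le CK\Big(\frac{|\zeta-\zeta'|_1}{|\zeta|_1}+\frac1\ell\Big).\tag7$$

Condition on $(U,V)$, fix an old input $x$, and let $\zeta$ and $\zeta'$ be the vectors used at $x$ for $D_0$ and $D$. The first ranks of its two cells differ by at most $4\ell$. So the coefficient of each old $\xi_{x_j}$ changes by at most $C/\ell^2$, and at most $4\ell^2$ of these coefficients change. The new vector has a coefficient of modulus at most $1/\ell$. Hence the coordinates of $\zeta-\zeta'$ are centred Gaussians of variance at most $C/\ell^2$.

Since $n-1\ge\ell^2$, the coordinates of $\zeta$ are independent circular complex Gaussians with a common variance of at least $1/8$. Since $2\kappa>2q$, the mean of $|\zeta|_1^{-2q}$ is at most $C$. By (7) and the Cauchy–Schwarz inequality,
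$$\mathbb E\big[|\Delta(x)|^q\mid U,V\big]\le C(K/\ell)^q .$$

Finally, suppose that $x\notin W$ and that its rank differs from $\iota$ by more than $\ell^2+3\ell$. Its cell is unchanged. Thus $\zeta'=\zeta$ if $x$ lies to the left of the new input, and $\zeta'=e(1/\ell)\zeta$ if it lies to the right. In the second case the mixing weights are unchanged and all offsets grow by one modulo $\ell$. In both cases (6) gives $\Delta(x)=0$. Therefore
$$\mathbb E\sum_x|\Delta(x)|^q\le C(K/\ell)^q\big(\mathbb E|W|+2\ell^2+6\ell\big)\le CK^q\ell^{2-q}.\qquad∎$$

We now translate the lower bounds into the gross-error model. Note that the proof in Dumpert (2019) contaminates each affected local distribution at the rate $\varepsilon$. Contaminating $P$ itself at this rate, as we do, gives a local rate of about $\varepsilon/P(\mathcal X_b\times\mathcal Y)$. For fixed regions of mass about $1/B$ and bounded overlap, the resulting bias in $L^q(P^{\mathcal X})$ is at most of order $KB^{1-1/q}\varepsilon$.

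**Corollary 3.5.** *Assume (N), and fix $1\le q<\infty$ and an integer $B\ge5m$. Let $S$ be a possibly randomized statistical operator. Suppose that, for infinitely many $\ell$, it agrees on samples of size $n=B\ell$ with the composed predictor of a balanced method. Suppose also that, for some $\Gamma<\infty$,*
$$\Big(\mathbb E\,\big\|S\big((1-\varepsilon)P+\varepsilon\delta_z\big)-S(P)\big\|^q_{L^q(P^{\mathcal X})}\Big)^{1/q}\le\Gamma\varepsilon$$
*for all finitely supported $P$, all $z$ and all $\varepsilon\in\,]0,1[$.*

1. *If $q>1$, or if $S$ is deterministic, then $\Gamma\ge c\rho B$, where $c>0$ depends only on $m$.*
2. *If $q>1$, then only finitely many of these methods are partitioning methods.*

*Proof.* Two neighbours are contaminations, with $\varepsilon=1/n$, of the empirical measure of their common part. Hence $n^{1-1/q}\sigma_q\le2\Gamma$. For $q>1$ and large $\ell$ we have $\min\{n,\ell^q,\ell^2\}=n$. Both claims now follow from Theorem 3.2. ∎

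**Example 3.6.** Let $k$ be a Gaussian RBF kernel. For the following losses, $K=1/\lambda$.

- For the logistic loss for classification and $y_1=-y_0=1$, the value $t=\varphi(\theta)$ solves $(1+\exp(-t))^{-1}+2\lambda t=\theta$. So (N) holds with $\rho=(2\lambda+1/4)^{-1}$.
- For $L(y,t)=|y-t|$ on $\mathcal Y=\mathbb R$ and $y_1=-y_0=1/\lambda$, we have $\varphi(\theta)=(2\theta-1)/(2\lambda)$. So $\rho=K$.
- For the logistic loss for regression on $\mathcal Y=\mathbb R$, the value $t=\varphi(\theta)$ solves
$$2\lambda t=(1-\theta)\tanh\tfrac{y_0-t}2+\theta\tanh\tfrac{y_1-t}2.$$
As $y_1=-y_0\to\infty$, the derivative $\varphi'$ tends to $1/\lambda$ uniformly. So we may take $\rho=K/2$.

In the two regression cases, Theorems 3.2 and 3.3 also match in their dependence on $\lambda$.

We can compare these results with pointwise localization in the spirit of Hable (2013). The predictor $x\mapsto f_{I_{r(x)}}(x)$ uses a window centred at each rank. An insertion moves at most $4\ell+2$ of its predictions, each by at most $2K/\ell$, so it attains the benchmark $\ell^{1/q}/\ell$. However, it needs about $n$ local SVMs and violates (B2). The long reach of an outlier is thus the price of working with only about $n/\ell$ local SVMs.

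## 4 Summary

We have determined the optimal $L^q$-sensitivity of localized SVMs with learned balanced regions, with and without overlap and randomization. No deterministic method confines an outlier to its neighbourhood. Randomized methods recover the order of fixed regions in $L^1$. In mean square, the best of them behave as if the outlier reached $\min\{n,\ell^2\}$ predictions instead of $\ell$, so randomization gives no gain in order when there are at most $\sqrt n$ regions.

Like the distribution-free bounds that motivated them, these are worst-case statements. They concern regions and weights learned from the inputs, with a common kernel and regularization parameter. Methods that also use the labels for the regionalization are not covered.
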